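\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}

\title{Can One Hear the Shape of a Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether players' ordinal rankings of information structures reveal the finite game they play, when no action is observed and equilibrium selection is unknown and arbitrary. Suppose there are at least two states and payoffs satisfy an explicit genericity condition. Then two games can produce the same rankings of all finite information structures if and only if they share a closed block of actions, up to relabeling, scale, and action-independent payoffs. (A block is closed if it contains a best reply to every belief on it.) A generic game with no proper closed block is therefore determined among generic games with no more actions. Large multiplayer games with independent uniform payoffs are of this kind with probability tending to one. Finitely many comparisons do not suffice in general. Among two-player zero-sum games, generic or not, they do identify the game's reduced form, and we find the exact number needed whenever information affects the value.
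\end{abstract}

\noindent\textbf{\textit{Keywords:}} Value of Information, Identification, Bayesian Games\\
\textbf{\textit{JEL Classifications:}} C72; D81; D82; D83

\section{Motivation}

Suppose the players of a game tell us which information structures they like better. How much have they told us about the game? For one player, \citet{whitmeyer} shows that they have told us a great deal. Finitely many ranked experiments reveal her undominated actions and the beliefs at which each is optimal, and finitely many utility differences then reveal her payoffs. He also identifies the best-reply regions of two-player games, but for this he replaces rankings of information with data on best replies. We keep the rankings and ask what they reveal about a game with any number of players.

The one-player argument does not carry over. It rests on the value of information being the expectation of a convex function of the posterior. In a game, information can hurt, higher-order beliefs matter, and mixed equilibria make payoffs nonlinear in the information structure. Worse, there may be many equilibria. The players' rankings depend on which one they expect, and we do not know how they select it.

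Our main result, Theorem \ref{main}, says exactly what is identified despite this. With at least two states, two generic finite games can produce the same rankings of all finite information structures if and only if they contain equivalent closed blocks. A block of actions is closed if each player has a best reply in it whenever she expects the others to stay in it. Equivalence allows only relabeling of actions, rescaling of each player's utility, and adding a function of the state. Nothing is assumed about selection, not even continuity or measurability.

A generic game with no proper closed block thus appears in full inside every generic game that explains its players' rankings. Proposition \ref{random} shows that most large multiplayer games with uniformly drawn payoffs have no proper closed block. For these games the rankings reveal more than behavior could. Adding to a player's utility a function of her opponents' actions changes no equilibrium, yet the rankings detect it.

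Two further theorems vary the data. If the players rank every equilibrium of every information structure, a generic game is identified on all actions that are ever played in a strict equilibrium. For an open dense set of games no other action is ever played in equilibrium (Theorem \ref{all}). If we see only finitely many comparisons, identification fails in general (Proposition \ref{negative}). It is restored among two-player zero-sum games, with no genericity assumption, and Theorem \ref{zerosum} gives the exact number of comparisons needed. When both players have at least two actions in the reduced game and those actions interact, one indifference and one strict preference suffice, however large the game.

\section{The Question at Hand}

There are $N\geq 1$ players and a finite set $\Theta$ of $n\geq 2$ states, with a known full-support prior $\mu$. A \emph{game} $G=(A,u)$ consists of finite nonempty action sets $A_i$, with $A=\prod_i A_i$, and utilities $u_i\colon A\times\Theta\to\R$, extended multilinearly to mixed actions. An \emph{information structure} $\pi$ consists of finite signal sets $T_i$ and a distribution on $\Theta\times\prod_i T_i$ with marginal $\mu$. Equilibrium means Bayesian Nash equilibrium in mixed strategies.

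A \emph{selection} assigns to each $\pi$ an equilibrium of $G$ under $\pi$. It gives player $i$ an ex ante payoff $W_i(\pi)$, and hence a ranking: $\pi\succsim_i\pi'$ if and only if $W_i(\pi)\geq W_i(\pi')$. We say that $G$ \emph{rationalizes} a profile of rankings if some selection produces it.

\begin{tcolorbox}[colback=white]
\textbf{Identifying the game:} we observe $(\succsim_1,\dots,\succsim_N)$. We do not observe the action sets, the actions taken, the payoffs, or the selection. What must two games that rationalize these rankings have in common?
\end{tcolorbox}

Some restriction on games is needed. Suppose each of two players chooses the other's payoff from $\{0,1\}$. Every strategy profile is then an equilibrium, so this game rationalizes whatever any two-player game does. We exclude such ties.

\begin{definition}
A game is \emph{generic} if, for every profile $x\in\prod_i\Delta(A_i)$ that is not pure, there are a player $i$, actions $a_i,b_i\in\supp x_i$, and a state $\theta$ with $u_i(a_i,x_{-i},\theta)\neq u_i(b_i,x_{-i},\theta)$.
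\end{definition}

For one player this says that no two actions are duplicates, which is the kind of genericity that \citet{whitmeyer} assumes. In general, letting only one player mix shows that a generic game has \emph{no ties}: against any pure $a_{-i}$, two distinct actions of player $i$ pay her differently in some state.

\begin{lemma}\label{generic}
For given action sets, the generic games form an open set of full Lebesgue measure.
\end{lemma}
\begin{proof}
Fix supports $B_i$ with $m=\sum_i(|B_i|-1)\geq1$. For each $x$ with these supports, a violation at $x$ imposes $nm$ independent linear equations on $u$. The violating pairs $(x,u)$ therefore form a smooth manifold whose dimension is $(n-1)m>0$ less than that of the payoff space. Its projection is null.

For openness, take a convergent sequence of nongeneric games. Along a subsequence the violating profiles have fixed supports $B_i$ and converge to some $x$. In the limit game each $i$ is indifferent on $B_i$ against $x_{-i}$ in every state. If $x$ is not pure, this is a violation. If $x$ is pure, it is a tie.
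\end{proof}

A \emph{block} is a product $R=\prod_iR_i$ of nonempty sets $R_i\subseteq A_i$. We write $G|R$ for the game restricted to it.

\begin{definition}
A block $R$ is \emph{closed} if, for each $i$ and each belief on $R_{-i}\times\Theta$, some best reply of $i$ lies in $R_i$. A game is \emph{irreducible} if its only closed block is $A$.
\end{definition}

\begin{definition}
A \emph{match} between $G$ and $G'$ is a profile $\phi$ of bijections $\phi_i\colon R_i\to R_i'$ between blocks of the two games such that, for some $\lambda_i>0$ and $\gamma_i\colon\Theta\to\R$,
\[u_i'(\phi(a),\theta)=\lambda_iu_i(a,\theta)+\gamma_i(\theta)\qquad\text{for all } i,\ a\in R,\ \theta\in\Theta.\]
The match is \emph{closed} if $R$ and $R'$ are closed. The games are \emph{equivalent} if they have a match with $R=A$ and $R'=A'$.
\end{definition}

\subsection{Passing to a Continuum of Signals}

The data concern finite information structures, but the proof uses their limits. Given finite sets $T_i$, let $S_i=T_i\times[0,1]$, with Lebesgue measure on each interval. Write $s_i=(t_i,z_i)$ and $S=\prod_iS_i$. A \emph{density} is a nonnegative $\rho\in L^1(\Theta\times S)$ with $\int\rho(\theta,s)\,ds=\mu(\theta)$ for each $\theta$. Strategies are measurable maps $\sigma_i\colon S_i\to\Delta(A_i)$, taken up to null sets. They form a compact metrizable space in the weak$^*$ topology. Payoffs are
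\[U_i(\rho,\sigma)=\sum_\theta\int\rho(\theta,s)\,u_i(\sigma(s),\theta)\,ds .\]

We use two standard facts \citep[cf.][]{milgromweber}. First, $U_i$ is jointly continuous in $\rho\in L^1$ and $\sigma$. Indeed, continuity in $\sigma$ is immediate when each $\rho(\theta,\cdot)$ is a product of functions of single signals. Such products span a dense subspace, and $U_i$ is Lipschitz in $\rho$ uniformly in $\sigma$. In particular, limits of equilibria are equilibria.

Second, call $\rho$ a \emph{step density} if, in each state, it is constant on products of cells of some finite partitions of the $S_i$. It corresponds to the finite structure whose signals are the cells. An equilibrium of that structure is an equilibrium under $\rho$. Conversely, averaging an equilibrium under $\rho$ over cells gives an equilibrium of the structure with the same payoffs. We identify a finite $\pi$ on $T$ with the density that does not depend on $z$. Every density is the $L^1$ limit of its averages over dyadic cells, which are step densities. Hence every density has an equilibrium.

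For fixed $T$, let $\cB$ be the Banach space of functions
\[\rho(\theta,t,z)=\sum_{\nu\in\mathbb{Z}_+^N}c_\nu(\theta,t)z^\nu,\qquad\|\rho\|=\sum_{\nu,\theta,t}2^{|\nu|}|c_\nu(\theta,t)|<\infty .\]
This norm dominates the uniform norm. A \emph{polynomial} is an element with finitely many nonzero coefficients. Polynomials are dense in $\cB$ and uniformly dense in the continuous functions on $\Theta\times S$.

Let $\cB_0\subset\cB$ consist of the functions that integrate to zero in each state, and let $\cU\subset\cB$ consist of the strictly positive densities. The set $\cU$ is open in a translate of $\cB_0$, so by Baire's theorem its residual subsets are dense. It contains every full-support $\pi$ on $T$, so its $L^1$ closure contains every $\pi$ on $T$.

\section{Answering the Question}

The argument has three parts. At a typical density, every equilibrium is pure and is described by finitely many cutoffs. A count of equations then shows that payoffs in two games are monotonically related only if the two equilibria play matched blocks. Finally, one of the resulting matches must be closed.

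\begin{definition}
A density $\rho\in\cU$ is \emph{complete} if, for every $i$ and $t_i$, the sections $\rho(\cdot,(t_i,z_i),\cdot)$, $z_i\in[0,1]$, span a dense subspace of $L^1(\Theta\times S_{-i})$.
\end{definition}

\begin{lemma}\label{pure}
The complete densities are residual in $\cU$. In any equilibrium of a generic game under a complete density, each player has a unique best reply at all but finitely many signals. Her strategy is almost everywhere equal to a pure step function, and at each of its jumps she is indifferent between the two adjacent actions.
\end{lemma}
\begin{proof}
Fix $i$, $t_i$, a polynomial $P$ on $\Theta\times S_{-i}$ with rational coefficients, and an integer $k\geq1$. The set of $\rho$ for which some linear combination of the sections is at $L^1$ distance less than $1/k$ from $P$ is open. It is also dense. To see this, approximate a given density by a polynomial in $\cU$, take $\ell$ larger than its degree, and add
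\[\varepsilon\Big(z_i^\ell-\frac1{\ell+1}\Big)P\]
on the part of $\Theta\times S$ where $i$'s finite signal is $t_i$. For small $\varepsilon>0$ the result lies in $\cU$. By interpolation, its sections span its coefficient of $z_i^\ell$, which is $\varepsilon P$. Intersecting these countably many open dense sets proves the first claim.

Now let $\sigma$ be an equilibrium under a complete $\rho$. Call two actions $a_i,b_i$ \emph{twins} if
\[u_i(a_i,\sigma_{-i}(s_{-i}),\theta)-u_i(b_i,\sigma_{-i}(s_{-i}),\theta)=0\]
for every $\theta$ and almost every $s_{-i}$. The integral of the left side against $\rho(\cdot,(t_i,z_i),\cdot)$ is the unnormalized interim payoff difference between the two actions. It is analytic in $z_i\in(-2,2)$. If it has infinitely many zeros in $[0,1]$, it vanishes identically, and completeness makes the actions twins. So, outside finitely many signals, all best replies are twins of one another.

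It follows that, for almost every $s$, each player $i$ is indifferent on $\supp\sigma_i(s_i)$ against $\sigma_{-i}(s_{-i})$ in every state. By genericity, $\sigma(s)$ is pure. As there are no ties, distinct actions are then never twins. Best replies are thus unique outside finitely many signals. The remaining claims follow from continuity of interim payoffs in $z_i$.
\end{proof}

Ordinal data relate a player's payoffs in two games by an unknown increasing function. Define an \emph{increasing curve} to be the closure $\Gamma\subset\R^2$ of the graph of a bounded, strictly increasing function on a bounded subset of $\R$. It need not be connected. It has two properties.
\begin{itemize}
\item[(a)] $\Gamma$ is a Lipschitz image of a compact subset of $\R$. Any two of its points are ordered coordinatewise, so the sum of the coordinates is such a parameter.
\item[(b)] $\Gamma$ has finite intersection with every line $\alpha w+\beta w'=\kappa$ with $\alpha,\beta\geq0$ not both zero. A line of negative slope contains no two ordered points. A vertical line meets $\Gamma$ only at the function's value and one-sided limits there. For a horizontal line, apply this to the inverse function.
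\end{itemize}

\begin{lemma}\label{key}
Let $G$ and $G'$ be generic, and let $\Gamma_1,\dots,\Gamma_N$ be increasing curves. A residual set of $\rho\in\cU$ are complete and have the following property. If $\sigma$ and $\sigma'$ are equilibria of $G$ and $G'$ under $\rho$ and
\begin{equation}\label{oncurve}
\big(U_i(\rho,\sigma),\,U_i'(\rho,\sigma')\big)\in\Gamma_i\qquad\text{for every } i,
\end{equation}
then $\sigma'=\phi\circ\sigma$ for a match $\phi$ whose domain is the block of actions that $\sigma$ uses with positive probability.
\end{lemma}
\begin{proof}
\emph{Step 1: patterns.} A \emph{pattern} assigns to each $(i,t_i)$ a finite nonempty sequence of pairs in $A_i\times A_i'$, with consecutive pairs distinct. There are countably many patterns. If a pattern has $m$ switches in total, let $O\subseteq\R^m$ be the open set of ways to place them, in order, inside their respective intervals. Each cutoff vector $c\in O$ defines a pair of pure strategy profiles $(\sigma^c,\sigma'^c)$. By Lemma \ref{pure}, every pair of equilibria under a complete density arises in this way.

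Fix a pattern, let $Q_i$ be the set of pairs it assigns to player $i$, and let $Q=\prod_iQ_i$. For every $c$, each element of $Q$ is played on a set of positive measure. Regard $u_i$ and $u_i'$ as functions on $Q\times\Theta$, and let $v_i$ and $v_i'$ be their classes modulo functions of $\theta$ alone. Call the pattern \emph{good} if, for every $i$, $v_i'=\lambda_iv_i$ for some $\lambda_i>0$.

In a good pattern, $Q_i$ is the graph of a bijection. For if $(a_i,a_i')$ and $(b_i,a_i')$ both lie in $Q_i$, then $a_i$ and $b_i$ pay the same in every state against any profile drawn from $Q_{-i}$. Since $G$ has no ties, $a_i=b_i$. The same argument applies to $G'$. These bijections form the required match. It remains to show that, for each pattern that is not good, only a meager set of densities have equilibria with that pattern satisfying \eqref{oncurve}.

\smallskip\noindent\emph{Step 2: the payoff condition.} Fix such a pattern and a player $i$ at whom goodness fails.

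If $v_i$ and $v_i'$ are linearly independent, retain both payoffs $U_i$ and $U_i'$, and put $r=2$ and $Y=\Gamma_i$.

Otherwise they are not both zero, and $\alpha v_i+\beta v_i'=0$ for some $\alpha,\beta\geq0$, not both zero. All densities have marginal $\mu$, so the pair $(U_i,U_i')$ lies on a line as in (b) that depends only on the pattern. Condition \eqref{oncurve} confines it to a finite set. Retain one payoff whose class is nonzero, put $r=1$, and let $Y$ be the finite set of values allowed for it.

In both cases we have retained $r$ payoffs with linearly independent classes. Condition \eqref{oncurve} puts their values in a compact set $Y\subset\R^r$, which is finite if $r=1$ and a Lipschitz image of a subset of $\R$ if $r=2$.

\smallskip\noindent\emph{Step 3: the equations are independent.} For $c\in O$, define a linear map $L_c\colon\cB\to\R^{m+r}$. Its last $r$ coordinates are the retained payoffs at $(\sigma^c,\sigma'^c)$. For each cutoff, fix a game in which the action changes there. The corresponding coordinate is the unnormalized interim payoff difference in that game, at the cutoff signal, between the two adjacent actions. If $(\sigma^c,\sigma'^c)$ are equilibria under $\rho$ satisfying \eqref{oncurve}, then
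\begin{equation}\label{system}
L_c\rho\in\{0\}^m\times Y .
\end{equation}
The map $(c,\rho)\mapsto L_c\rho$ is continuous. It is smooth in $c$, since it integrates smooth functions over boxes whose endpoints are $0$, $1$, or cutoffs.

We claim that $L_c(\cB_0)=\R^{m+r}$. If not, a nontrivial combination of the coordinates vanishes on $\cB_0$. On $\cB$ it then equals $\rho\mapsto\sum_\theta\gamma(\theta)\int\rho(\theta,s)\,ds$ for some $\gamma$. Every functional here is integration against a finite signed measure on $\Theta\times S$. Since polynomials are uniformly dense, the identity holds between these measures.

The measure of a cutoff $\bar s_j$ of player $j$ is absolutely continuous with respect to Lebesgue measure on the slice $\{s_j=\bar s_j\}$. It is nonzero because there are no ties. Two slices of one player are disjoint, and slices of different players meet in a set that is null in both. The cutoff measures are therefore singular with respect to one another and to Lebesgue measure on $\Theta\times S$. The other measures in the identity are absolutely continuous, so the cutoff coefficients vanish. What remains says that a nontrivial combination of the retained utilities is, on $Q\times\Theta$, a function of $\theta$ alone. This contradicts Step 2.

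\smallskip\noindent\emph{Step 4: there is one equation too many.} By Step 3, each point of $O$ is the center of a closed ball $O_0\subset O$ for which there are $e_1,\dots,e_{m+r}\in\cB_0$ making the matrix $M_c=(L_ce_1,\dots,L_ce_{m+r})$ invertible for all $c\in O_0$. Let $Z$ be the set of $\rho\in\cU$ that satisfy \eqref{system} for some $c\in O_0$. By compactness, $Z$ is closed in $\cU$. For any $\rho\in\cU$, the perturbation $\rho+\sum_l\xi_le_l$ lies in $Z$ only if
\[\xi=M_c^{-1}\big((0,y)-L_c\rho\big)\qquad\text{for some }(c,y)\in O_0\times Y .\]
These $\xi$ lie in finitely many Lipschitz images of subsets of $\R^{m+r-1}$, so they form a null subset of $\R^{m+r}$. Hence $Z$ has empty interior. Countably many such balls cover $O$, which completes the proof.
\end{proof}

\begin{theorem}\label{main}
Two generic games rationalize a common profile of rankings if and only if there is a closed match between them.
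\end{theorem}
\begin{proof}
$(\Leftarrow)$ Let $\phi\colon R\to R'$ be a closed match. For each $\pi$ choose an equilibrium $\sigma$ of $G|R$. Then $\phi\circ\sigma$ is an equilibrium of $G'|R'$. As the blocks are closed, these are equilibria of $G$ and $G'$. The two selections satisfy $W_i'=\lambda_iW_i+\mathbb{E}_\mu\gamma_i$, so they give the same rankings.

\smallskip\noindent$(\Rightarrow)$ Take selections that give the same rankings. Then $W_i'=f_i\circ W_i$ for a strictly increasing $f_i$ on the range of $W_i$. Let $\Gamma_i$ be the closure of its graph. Approximating by step densities and passing to a subsequence of the selected equilibria, we find that every density has equilibria $\sigma,\sigma'$ satisfying \eqref{oncurve}.

Say that a match $\phi\colon R\to R'$ \emph{solves} a density, or a finite structure, if $G$ has an equilibrium $\sigma$ there that uses only actions in $R$ and for which $\phi\circ\sigma$ is an equilibrium of $G'$. On a given $S$, the densities solved by $\phi$ form an $L^1$-closed set.

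\smallskip\noindent\emph{Step 1: one match solves everything.} By Lemma \ref{key}, each density in a dense subset of $\cU$ is solved by some match. There are finitely many matches, so by closedness every finite structure is solved by some match.

Suppose each match $\phi$ failed to solve some finite $\pi_\phi$. Form the \emph{public lottery} over these structures: draw one of them uniformly and independently of $\theta$, announce it, and then generate its signals. An equilibrium of the lottery restricts to an equilibrium of each component. No match would solve the lottery, a contradiction. So some match solves every finite structure, and hence every density. Among such matches choose $\phi\colon R\to R'$ with $\sum_i|R_i|$ minimal.

\smallskip\noindent\emph{Step 2: some density requires all of $R$.} The restriction of $\phi$ to a proper subblock is a match, and by minimality it fails to solve some finite structure. A public lottery gives a finite $\pi$ that no proper restriction solves. (If $R$ is a single profile, take any $\pi$.) By closedness and Lemma \ref{pure}, there is a complete $\rho$ near $\pi$ that no proper restriction solves. Any $\sigma$ through which $\phi$ solves $\rho$ is therefore pure and uses every action of every $R_j$ with positive probability.

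\smallskip\noindent\emph{Step 3: the match is closed.} Fix $i$, and let $\psi_1,\psi_2,\dots$ be $L^1$-dense among the probability densities on $\Theta\times S_{-i}$. Add one interval to $S_i$, extend $\rho$ by zero, and divide the new interval into nondegenerate subintervals numbered $0,1,2,\dots$. Let $\eta$ be a density under which $i$'s signal lies in the new interval, subinterval $l\geq1$ has probability $2^{-l}\min_\theta\mu(\theta)$, and each signal in it has posterior $\psi_l$. Subinterval $0$ carries the mass needed to make the marginal $\mu$.

The match solves $(1-\varepsilon)\rho+\varepsilon\eta$, say through $\sigma^\varepsilon$. Let $q_l^\varepsilon$ be the belief on $R_{-i}\times\Theta$ induced by $\psi_l$ and $\sigma^\varepsilon_{-i}$. Optimality on subinterval $l$ shows that $R_i$ contains a best reply to $q_l^\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $\sigma^\varepsilon\to\sigma$. Then $q_l^\varepsilon$ converges to the belief $q_l$ induced by $\psi_l$ and $\sigma_{-i}$, and $\phi$ solves $\rho$ through the restriction of $\sigma$ to the original signals.

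By Step 2, $\sigma_{-i}$ is pure and plays each element of $R_{-i}$ on a set of positive measure. So every belief on $R_{-i}\times\Theta$ is induced by some probability density on $\Theta\times S_{-i}$, and the $q_l$ are dense among these beliefs. The set of beliefs with a best reply in $R_i$ is closed and contains every $q_l$, so it contains all of them. Thus $R$ is closed. The same argument applied to $\phi\circ\sigma^\varepsilon$ shows that $R'$ is closed.
\end{proof}

\begin{corollary}\label{cor}
Let $G$ be generic and irreducible, and take the rankings produced by any selection. Every generic $G'$ that rationalizes them has a closed block on which it is equivalent to $G$. If $G'$ is irreducible, or has no more actions in total than $G$, then $G'$ is equivalent to $G$.
\end{corollary}

Irreducibility is compatible with multiple equilibria. For instance, it holds in any coordination game in which each action is strictly dominant in some state. It is also typical of large games.

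\begin{proposition}\label{random}
Fix $N\geq2$ and $n\geq2$. Give each player $k$ actions and draw all payoffs independently and uniformly from $[0,1]$. The probability that the game is generic and irreducible tends to one as $k\to\infty$.
\end{proposition}
\begin{proof}
Genericity holds almost surely. Put $\delta=1/(10N)$ and $r_i=|R_i|$. Every proper block falls into at least one of three cases.

\smallskip\noindent\emph{Case 1: all $r_i\leq k/4$.} Best replies to point beliefs are independent and uniform. With indices modulo $N$, the probability that $R$ is closed is at most $\prod_i(r_i/k)^{2r_{i+1}}$. By the rearrangement inequality this is at most $\prod_i(r_i/k)^{2r_i}$. Since $\binom kr\leq(ek/r)^r$, the expected number of such closed blocks is at most $\big(\sum_{1\leq r\leq k/4}(er/k)^r\big)^N$. This tends to zero by dominated convergence.

\smallskip\noindent\emph{Case 2: $r_j>k/4$ and $r_i\leq(1-\delta)k$ for some $i\neq j$.} Fix an integer $s\geq3$, and form $\lfloor k/(2s)\rfloor$ disjoint groups of $s$ points of $R_{-i}\times\Theta$. In one group, consider the $L=\binom s2$ beliefs that split evenly between two points. With probability tending to one, each pair of points has an action paying more than $1-k^{-2/5}$ at both, while no action pays more than $1-2k^{-2/5}$ at three points of the group. In that event the $L$ best replies are distinct. By symmetry among actions, for large $k$ they all lie in $R_i$ with probability at most $2(1-\delta)^L$. Groups are independent, so $R$ is closed with probability at most $(2(1-\delta)^L)^{\lfloor k/(2s)\rfloor}$. For $s$ large enough this is $o(2^{-Nk})$, and there are at most $2^{Nk}$ blocks.

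\smallskip\noindent\emph{Case 3: all $r_i>(1-\delta)k$.} Let $M=nk^{N-1}$. For $a_i\neq b_i$, sum $u_i(a_i,\omega)-u_i(b_i,\omega)$ over those $\omega\in A_{-i}\times\Theta$ with $u_i(a_i,\omega)>1/2$. The sum has mean $M/8$. By Hoeffding's inequality, with probability tending to one it exceeds $M/10$ for all $i$ and all $a_i\neq b_i$. Fewer than $N\delta M=M/10$ points lie outside $R_{-i}\times\Theta$, so the sum stays positive when they are dropped. Every $a_i$ is then the unique best reply to a belief on $R_{-i}\times\Theta$, and no proper block of this kind is closed.
\end{proof}

\section{Ranking Every Equilibrium}

A selection may stay inside a closed block and hide the rest of the game. Suppose instead that the players rank all pairs consisting of an information structure and one of its equilibria, still without revealing any actions. Let $E(\pi,G)\subset\R^N$ be the set of equilibrium payoff vectors.

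\begin{definition}
Games $G$ and $G'$ \emph{sound alike} if there are strictly increasing functions $f_i$, each defined on the set of player $i$'s equilibrium payoffs in $G$, such that $E(\pi,G')=(f_1\times\dots\times f_N)(E(\pi,G))$ for every $\pi$.
\end{definition}

An equilibrium is \emph{strict} if best replies are unique at all signals of positive probability. Let $K_i$ be the set of actions that $i$ plays with positive probability in a strict equilibrium of some finite structure. We call $G|K$ the \emph{strict part} of $G$.

In the setting of Lemma \ref{pure}, telling each player only the action she would take gives a finite structure in which obedience is a strict equilibrium. So, in a generic game, every action used in equilibrium under a complete density belongs to the strict part. In particular, the strict part is nonempty.

Adapting the term of \citet{myerson}, we call a game \emph{elementary} if $K=A$. Equivalently, obedience is a strict equilibrium under some full-support structure with $T_i=A_i$. To obtain one, take a public lottery over suitable strict equilibria, pool signals by action, and perturb. The next lemma is Myerson's duality argument with a state added.

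\begin{lemma}\label{dual}
If $G$ is not elementary, there are Markov kernels $\alpha_i\colon A_i\to\Delta(A_i)$, not all the identity, such that
\begin{equation}\label{gain}
\sum_i\big[u_i(\alpha_i(a_i),a_{-i},\theta)-u_i(a,\theta)\big]\geq0\qquad\text{for all }a,\theta .
\end{equation}
If $x_j$ is stationary for $\alpha_j$ for every $j\neq i$, then
\begin{equation}\label{sub}
u_i(\alpha_i(a_i),x_{-i},\theta)\geq u_i(a_i,x_{-i},\theta)\qquad\text{for all }a_i,\theta .
\end{equation}
\end{lemma}
\begin{proof}
Suppose some $p\geq0$ on $A\times\Theta$ satisfied
\[\sum_{a_{-i},\theta}p(a,\theta)\big[u_i(a,\theta)-u_i(b_i,a_{-i},\theta)\big]>0\qquad\text{for all } i \text{ and } a_i\neq b_i .\]
Scale $p$ down and, in each state, add a multiple of a Nash equilibrium distribution of that state's game so that the marginal becomes $\mu$. The strict inequalities survive, so $G$ would be elementary. Hence no such $p$ exists. By Ville's theorem of the alternative, there are weights $\alpha_i(b_i\mid a_i)\geq0$ for $b_i\neq a_i$, not all zero, with
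\[\sum_i\sum_{b_i\neq a_i}\alpha_i(b_i\mid a_i)\big[u_i(b_i,a_{-i},\theta)-u_i(a,\theta)\big]\geq0\qquad\text{for all }a,\theta.\]
Scaling the weights down and filling in the diagonals gives \eqref{gain}. Averaging \eqref{gain} over $a_{-i}$ with respect to $x_{-i}$ removes the terms $j\neq i$ and gives \eqref{sub}.
\end{proof}

\begin{theorem}\label{all}
\begin{itemize}
\item[(i)] Generic games that sound alike have equivalent strict parts.
\item[(ii)] For any action sets, there is an open dense set of games whose equilibria, under every $\pi$ and apart from null signals, are exactly those of their strict parts. Two generic games with this property sound alike if and only if their strict parts are equivalent.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take a public lottery, discard null signals, and perturb. This gives a full-support $\pi$ with a strict equilibrium $\sigma$ of $G$ that uses exactly the actions in $K$. The profile $\sigma$ remains an equilibrium under all densities uniformly close to $\pi$. Let $\Gamma_i$ be the closure of the graph of $f_i$, and choose $\rho$ close to $\pi$ in the residual set of Lemma \ref{key}.

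The dyadic averages of $\rho$ are also uniformly close to $\pi$. Under each of them, $G'$ has an equilibrium whose payoffs are the images under the $f_i$ of those of $\sigma$. A limit $\sigma'$ of these equilibria satisfies \eqref{oncurve}. Lemma \ref{key} gives a match from $K$ onto the block used by $\sigma'$, which lies in $K'$. By symmetry $|K_i'|\leq|K_i|$ for each $i$, so the match is onto $K'$.

(ii) We prove the first claim by induction on the total number of actions. Elementary games form an open set and have the property; this includes the game with a single profile. By Lemma \ref{generic}, it suffices to find a nonempty open set of games with the property arbitrarily near each generic $G$ that is not elementary.

Take $\alpha$ from Lemma \ref{dual}. For each $i$, choose any recurrent class of $\alpha_i$ and let $x_i$ be its stationary distribution. By \eqref{sub} and the maximum principle, $u_i(\cdot,x_{-i},\theta)$ is constant on that class. Genericity forces $x$ to be pure. So every recurrent class is a single absorbing action. Let $R$ be the block of absorbing actions. It is proper because some $\alpha_i$ is not the identity.

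Let $\tau_i(a_i)$ be the expected time to absorption, and subtract $\varepsilon\tau_i(a_i)$ from $u_i$. The left side of \eqref{gain} becomes at least $\varepsilon$ off $R$. It is therefore positive off $R$ for all games in a neighborhood of the perturbed game, and it is zero on $R$ for every game.

Consider a game in this neighborhood. In an equilibrium the left side of \eqref{gain} has nonpositive expectation, so play stays in $R$. Against $R_{-i}$, each $a_i\notin R_i$ is strictly worse than $\alpha_i(a_i)$ in every state. The equilibria and the strict equilibria of the game are thus those of its restriction to $R$. Restriction is a continuous open map, so the induction hypothesis supplies the required open set.

Finally, if two games with the property have equivalent strict parts, they sound alike with affine $f_i$. Part (i) gives the converse.
\end{proof}

\section{Finitely Many Comparisons}

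Theorem \ref{main} uses the entire rankings, whereas \citet{whitmeyer} needs only finitely many comparisons. With arbitrary selection this difference cannot be removed.

\begin{proposition}\label{negative}
Let $N\geq2$. Any profile of rankings of finitely many information structures is produced by a selection in some generic game that has no closed match with any irreducible game having more than one action profile.
\end{proposition}
\begin{proof}
Let the structures be $\pi_1,\dots,\pi_m$. Give each player the actions $1,\dots,m$ and the utility $\mathbf 1\{a_i=a_{i+1}\}$, with indices modulo $N$. Perturb slightly to make the game generic. Under $\pi_l$, select the equilibrium in which everyone plays $l$. Adding to $u_i$ a function of $a_{i+1}$ affects neither best replies nor genericity, and it lets us set the numbers $W_i(\pi_l)$ at will.

If a closed block has $l\in R_{i+1}$, it has $l\in R_i$. So every closed block contains a closed block $\{(l,\dots,l)\}$. A closed match with an irreducible game would carry this to a closed single profile of that game.
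\end{proof}

In a two-player zero-sum game, selection plays no role. Write $u=u_1=-u_2$. Player 1 ranks information structures by the value $\val(\pi,G)$, and player 2 ranks them in reverse. We now drop genericity, so we must allow mixed actions to stand in for pure ones.

\begin{definition}
A zero-sum game $H$, with action sets $I,J$ and payoff $h$, is a \emph{reduction} of a zero-sum game $G$ if there are mixed actions $(x_a)_{a\in I}$ and $(y_b)_{b\in J}$ in $G$ such that:
\begin{itemize}
\item[(i)] $h(a,b,\theta)=u(x_a,y_b,\theta)$ for all $a,b,\theta$;
\item[(ii)] to every belief about $\theta$ and about which $y_b$ is played, some $x_a$ is a best reply in $G$, and likewise for player 2.
\end{itemize}
\end{definition}

Equilibria of $H$ translate into equilibria of $G$, so the two games have the same value under every $\pi$. A reduction of a reduction is a reduction.

\begin{lemma}\label{reduce}
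Every zero-sum game has an elementary reduction. An elementary reduction of an elementary zero-sum game is a relabeling of it.
\end{lemma}
\begin{proof}
Take a reduction with the fewest actions in total. If it is not elementary, apply Lemma \ref{dual} to it, and keep for each player the stationary distributions of the recurrent classes of her kernel. Iterate \eqref{sub} and take Ces\`aro limits. Each action is then weakly worse than a mixture of the kept ones, against every kept action of the opponent and in every state. This gives a smaller reduction, a contradiction.

Now let $G$ and its reduction $H$ be elementary. Take a full-support structure under which obedience is a strict equilibrium of $G$. Equilibria of zero-sum games are interchangeable, so this is the only equilibrium. An equilibrium of $H$ under that structure must translate into it. Hence each pure action of player 1 in $G$ is a mixture of the $x_a$, and so is one of them. Any further action of $H$ would be payoff-equivalent to a mixture of these and could never be a unique best reply. The same holds for player 2.
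\end{proof}

For an elementary $H$, let $D(H)$ be the set of payoff functions $h'$ on $I\times J\times\Theta$ such that, for both players and every belief, each best reply under $h$ is a best reply under $h'$. It is a convex cone containing $h$ and all functions of $\theta$ alone. Put
\[d(H)=\dim D(H)-n .\]
Up to action-independent payoffs, this counts the degrees of freedom that the best-reply regions leave open.

\begin{theorem}\label{zerosum}
Let $G$ be a zero-sum game whose value is not constant in $\pi$. Let $H$ be an elementary reduction of $G$, and let $d=d(H)$.
\begin{itemize}
\item[(i)] There is a collection of $d$ indifferences and one strict comparison that a zero-sum game, of any finite size, satisfies if and only if its elementary reductions are, up to relabeling, of the form $\lambda h+\gamma(\theta)$ with $\lambda>0$.
\item[(ii)] Take a finite collection of indifferences and strict comparisons satisfied by $G$. If it has fewer than $d$ indifferences, or no strict comparison, then it is also satisfied by a zero-sum game whose ranking differs from that of $G$.
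\item[(iii)] Suppose $|I|,|J|\geq2$ and, for all $a\neq a'$ and $b\neq b'$,
\[h(a,b,\theta)-h(a',b,\theta)-h(a,b',\theta)+h(a',b',\theta)\neq0\quad\text{for some }\theta .\]
Then $d=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $p$ be a full-support structure with signal sets $I$ and $J$ under which obedience is a strict equilibrium of $H$. Let $C_a\subseteq\R_+^{J\times\Theta}$ be the polyhedral cone of unnormalized beliefs to which $a$ is a best reply. The vector $p(a,\cdot,\cdot)$ is interior to $C_a$. It can therefore be written as $\sum_rq_{a,r}$, with one nonzero $q_{a,r}$ on each extreme ray of $C_a$.

Let $\pi^+$ tell player 1 the pair $(a,r)$ and player 2 the action $b$, where $(a,r,b,\theta)$ has probability $q_{a,r}(b,\theta)$. Define $\pi^-$ by splitting player 2's signals in the same way, while player 1 hears only $a$. This applies the splitting of \citet{whitmeyer} to each player in turn. Obedience is an equilibrium of $H$ under both structures, so both have value $\langle p,h\rangle$.

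If $h'\in D(H)$, every equilibrium of $h$ is an equilibrium of $h'$. For each $\pi$, the value is thus the restriction to $D(H)$ of a linear function of $h'$. In particular, if $\zeta\in\R^{I\times J\times\Theta}$ is small and sums to zero in each state, then
\begin{equation}\label{linear}
\val(p+\zeta,h')-\val(p,h')=\langle\zeta,h'\rangle\qquad\text{for all }h'\in D(H).
\end{equation}
Up to scale, these $\zeta$ give all linear functionals that vanish on the functions of $\theta$ alone.

\smallskip\noindent(i) The first indifference is $\pi^+\sim\pi^-$. Suppose a zero-sum game $G'$ satisfies it. Let $(x_a)$ be an optimal strategy of player 1 under $\pi^-$, and let $(y_b)$ be an optimal strategy of player 2 under $\pi^+$. Put $h'(a,b,\theta)=u'(x_a,y_b,\theta)$. Then
\[\val(\pi^+,G')=\sum_{a,r}\max_x\sum_{b,\theta}q_{a,r}(b,\theta)\,u'(x,y_b,\theta)\ \geq\ \langle p,h'\rangle\ \geq\ \val(\pi^-,G').\]
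The ends are equal, so $x_a$ attains the maximum at every $q_{a,r}$. Hence it is a best reply in $G'$ throughout $C_a$. The same holds for player 2. Since each player's cones cover all her beliefs, $h'$ is a reduction of $G'$ and $h'\in D(H)$.

The value of $G$ is not constant, so $h$ is not a function of $\theta$ alone. Let $F$ be the span of $h$ and the functions of $\theta$. It has codimension $d-1$ in the span of $D(H)$. Choose $\zeta_1,\dots,\zeta_{d-1}$ as in \eqref{linear} whose common kernel in that span is $F$, and choose $\zeta_0$ with $\langle\zeta_0,h\rangle>0$. Complete the collection with
\[p+\zeta_l\sim p\quad(1\leq l\leq d-1),\qquad p+\zeta_0\succ p .\]
By \eqref{linear}, these force $h'=\lambda h+\gamma$ with $\lambda>0$.

So every game that satisfies the collection has a reduction of this form. Its elementary reductions satisfy the collection too, so by Lemma \ref{reduce} they are themselves of this form up to relabeling. Conversely, a game with such a reduction has the same ranking as $H$, which satisfies the collection.

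\smallskip\noindent(ii) If there is no strict comparison, the zero game satisfies the collection. Suppose instead that there are $m\leq d-1$ indifferences.

First, $h$ lies in the relative interior of $D(H)$. The cone is defined by the finitely many inequalities $\langle q_{a,r},h'(a,\cdot)-h'(a',\cdot)\rangle\geq0$ and their analogs for player 2. If one of them binds at $h$, then $q_{a,r}\in C_{a'}$, so it binds on all of $D(H)$.

Let $\Lambda$ be the linear map from the span of $D(H)$ to $\R^m$ that gives, on $D(H)$, the value differences in the $m$ indifferences. Its kernel contains $F$. Suppose the kernel contains some $h'\notin F$. For small $\varepsilon>0$, the game $h+\varepsilon h'$ lies in $D(H)$ and satisfies the collection. Choosing $\zeta$ with $\langle\zeta,h\rangle=0\neq\langle\zeta,h'\rangle$ in \eqref{linear} shows that its ranking differs from that of $G$.

Otherwise $\Lambda$ has rank $d-1\geq m$ and is onto. For any $a$, the vectors $q_{a,r}$ span $\R^{J\times\Theta}$, so two of them induce different beliefs on $\Theta$. Let $g$ be the decision problem in which player 1 may accept a bet on $\theta$ that is strictly good at one of these beliefs and strictly bad at the other. Then $\val(\pi^+,g)>\val(\pi^-,g)$.

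Choose $h'$ so that $\Lambda h'$ cancels the value differences of $g$ in the $m$ indifferences. Let the players play $h+\varepsilon h'$ while player 1 separately faces $\varepsilon g$, and add the payoffs. Values add as well, so for small $\varepsilon>0$ this game satisfies the collection. But it has $\pi^+\succ\pi^-$.

\smallskip\noindent(iii) Call $a$ and $a'$ adjacent if $C_a\cap C_{a'}$ has codimension one. The cones are full-dimensional and subdivide an orthant, so the adjacency graph is connected. Let $h'\in D(H)$. For adjacent actions, $h'(a,\cdot)-h'(a',\cdot)$ vanishes on the common facet, so it equals $w_{aa'}[h(a,\cdot)-h(a',\cdot)]$ for some scalar $w_{aa'}$. Define $w_{bb'}$ likewise for player 2.

The double difference of $h'$ over $a,a',b,b'$ equals that of $h$ times $w_{aa'}$, and also times $w_{bb'}$. Hence $w_{aa'}=w_{bb'}$ for all adjacent pairs, and all the weights equal a single $\lambda$. By connectedness, $h'-\lambda h$ depends on neither action. So $d=1$.
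\end{proof}

As in \citet{whitmeyer}, the collection in (i) is tailored to the game that it identifies. A decision problem is the case $|J|=1$, and the games built in (ii) are then decision problems too. So finitely many ordinal comparisons identify a nontrivial decision problem's payoffs on its undominated actions, up to scale and an action-independent term. Cardinal data are needed only for the scale. With two states and $t\geq2$ undominated actions, each of the $t-1$ kinks of the value function carries a free weight, so exactly $t$ comparisons are needed.

\section{Unknown Priors}

Describe an information structure by its signal distribution in each state, so that it can be specified without a prior. A player with full-support prior $\mu_i$ and utility $u_i$ has the same expected payoffs as one with prior $\mu$ and utility $\mu_i(\theta)u_i(a,\theta)/\mu(\theta)$. This reweighting preserves genericity, closed blocks, and strict equilibria.

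\begin{corollary}
If the players have unknown and possibly different full-support priors, Theorems \ref{main} and \ref{all}(i) hold with $\mu_i(\theta)u_i(a,\theta)$ in place of $u_i(a,\theta)$, in each game, in the definition of a match.
\end{corollary}

\section{Related Work}

The question comes from \citet{whitmeyer}, as does the device of splitting a belief over the extreme points of a best-reply region. \citet{whitmeyer2} compares decision problems by the value they give to information. \citet{azrieli} and \citet{lehrer} ask which valuations of information can arise from some decision problem or game. Our concern is whether that game is unique.

A larger literature varies the game in order to compare information structures. It runs from \citet{blackwell} through \citet{gossner} and \citet{bergemann} and, for zero-sum games, \citet{peski} and \citet{gpr}. We vary the information structure in order to compare games.

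Recent work recovers utilities from players' actions, in response to payments and signals \citep{zhang} or to recommendations \citep{alanqary}. Those papers give algorithms, whereas Theorem \ref{main} is not constructive. On the other hand, it uses no observed behavior, and it recovers the part of a player's utility that depends only on others' actions. The cone $D(H)$ and the weights in Theorem \ref{zerosum}(iii) are close to the analysis of best-response equivalence by \citet{morrisui}.

Several of our tools have precedents. Closed blocks are versions, with a state and correlated beliefs, of the preparations of \citet{voorneveld}; see also \citet{kalai} and \citet{basu}. Lemma \ref{pure} is in the spirit of \citet{harsanyi}, although only information is perturbed. That completeness is a generic property is familiar in econometrics \citep{andrews}. Lemma \ref{dual} and the existence part of Lemma \ref{reduce} adapt the dual reduction of \citet{myerson}, whose generic properties \citet{viossat} studies. The first claim of Theorem \ref{all}(ii) is related to the result of \citet{denti} that, in generic games, separated Bayes correlated equilibria are dense among all Bayes correlated equilibria.

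\end{document}
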